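# Networks of Spiking Neurons with Failing Synapses Can Hold Θ(b²/(b + log 1/δ)) Bits per Neuron in Temporal Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

The largest number of stable firing patterns in a noisy network of spiking neurons is determined up to a constant factor in the exponent. In the model, neurons add up postsynaptic potentials of arbitrary shape from the preceding firing wave, and connections fail independently with at least a fixed probability. Each neuron fires at most once per wave, at a discrete time specified by $b$ bits. A pattern is stable if it is reproduced with error rate at most $\delta$, and the patterns may be chosen together with the network. The best network of $n$ neurons has $2^{\Theta(nb^2/(b+\log(1/\delta)))}$ stable patterns, provided that $n$ exceeds a constant multiple of $b+\log(1/\delta)$. Hence for $\delta\le 2^{-b}$ the capacity grows with the *square* of the number of timing bits.

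The upper bound also holds for sufficiently deep synfire chains whose weights and patterns change from layer to layer. It is attained with *excitatory* synapses alone, and in large networks with one synapse per connection. The same law holds in continuous time with jitter, if threshold crossings are sustained and the coding window is long enough.

For $b$ above a constant, we also determine the order of the smallest width at which a layered noisy network can emulate arbitrary binary Hopfield nets with at least $b^2$ units. The emulation has polynomial slowdown.

## 1 Introduction

Cortical neurons can fire with high temporal precision [Mainen and Sejnowski, 1995], but central synapses often fail to transmit a spike [Allen and Stevens, 1994]. The first fact suggests that a single spike can carry several bits [MacKay and McCulloch, 1952]. The second forces a network to be redundant if it is to keep these bits through many waves of firing.

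The classical remedy is to let a whole pool of neurons carry the same signal, as in multiplexing [von Neumann, 1956] and in the synfire chain [Abeles, 1991, Diesmann et al., 1999]. Such a pool holds one bit. Maass and Natschläger proposed a refined synfire chain that uses temporal coding to support many stable firing patterns [Maass and Natschläger, 1997]. In their simulations, 61 neurons per layer recalled 9 patterns although 15% of the synapses failed. This raises two questions. How large can the reservoir of stable patterns be under such noise? And how much of it is due to timing?

We answer both questions for networks that sum their inputs linearly, fire at most once per wave, and have a fixed failure probability. Let a firing time be specified by $b$ bits, let $\delta$ be the permitted error rate per neuron and wave, and put $k=\log(1/\delta)$. In sufficiently large networks the optimal number of bits per neuron is

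$$\Theta\!\left(\frac{b^2}{b+k}\right).$$

Consider the case $k\ge b$. A classical pool of $\Theta(k)$ neurons holds order $1/k$ bits per neuron. If all its neurons repeat a common firing time, it holds order $b/k$ bits per neuron, and one might expect this to be the whole benefit of timing. In fact a second factor $b$ is available, and nothing beyond it. The reason is that a spiking neuron compares its potential with the threshold at about $2^b$ different moments. It can therefore try out all words of a small error-correcting code, and report the right one by firing. Its firing time serves both for decoding and for transmission.

Previous work on precisely timed patterns has mostly studied particular networks or learning rules, largely by simulation or approximate analysis [Izhikevich, 2006, Frady and Sommer, 2019, Aguettaz and Loeliger, 2024]. Large families of structured, robust patterns are known for networks without spike timing [Karbasi et al., 2013, Hillar and Tran, 2018]. The closest result is that of [Chaudhuri and Fiete, 2019], who construct binary networks with $2^{\Omega(n)}$ robust states. Like them, we count patterns that are chosen together with the network. Fault-tolerant computation with failing synapses was obtained with polylogarithmic overhead in [Zlokapa et al., 2022].

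Converse results are scarcer. An entropy dissipation argument for memories made of noisy logic gates leaves a large gap to the known constructions [Varshney, 2015], and information contraction bounds the lifetime of a stored bit [Zhou et al., 2021]. We know of no earlier matching bounds on the number of noise-robust firing patterns as a function of timing precision.

Section 2 proves the result in discrete time. Section 3 treats continuous time, networks with single synapses, and the emulation of Hopfield nets. Section 4 discusses the scope of these results.

## 2 Theoretical Result

We use a noisy spike response model with $n$ neurons that fire in waves. A wave has $M$ time steps. A *firing pattern* is a vector $x\in\{1,\dots,M,\infty\}^n$, where $x_j=\infty$ means that neuron $j$ is silent. If one wave has pattern $x$, the potential of neuron $i$ at step $t$ of the next wave is

$$V_i(t)=\eta_i(t)+\sum_{j=1}^n Z_{ij}(t). \tag{2.1}$$

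Here $Z_{ij}(t)$ is the total postsynaptic potential (PSP) caused by neuron $j$, and $\eta_i(t)$ comprises membrane noise and background input. Neuron $i$ fires at the first $t$ with $V_i(t)\ge\theta_i$, and is then silent for the rest of the wave. We fix $0<q<1$ and make one assumption about the noise.

**(A)** For every $x$, $i$ and $t$, the terms in (2.1) are independent. The law of $\eta_i(t)$ does not depend on $x$. The law of $Z_{ij}(t)$ depends on $x$ only through $x_j$, and $\Pr[Z_{ij}(t)=0]\ge q$.

This allows arbitrary weights of both signs, arbitrary delays and PSP shapes, random amplitudes, and background oscillations. The last condition holds for any number of synapses if spikes fail to be conducted with probability $q$. It holds with $q=q_0^l$ if synapses fail independently with probability $q_0$ and at most $l$ synapses of one connection are active at a time.

We say that $x$ *leads to* $x'$ *with error rate* $\delta$ if, after a wave with pattern $x$, the expected fraction of neurons $i$ whose next firing time differs from $x_i'$ is at most $\delta$. A pattern is *$\delta$-stable* if it leads to itself with error rate $\delta$. Throughout, $0<\delta\le1/2$, the symbol $\log$ denotes the binary logarithm, and

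$$b=\log(M+1),\qquad k=\log(1/\delta).$$

**Theorem 2.1** *Let $P(n,M,\delta)$ be the largest number of $\delta$-stable patterns in a network of $n$ neurons that satisfies (A). There are constants $c,C>0$, depending only on $q$, such that for all $M\ge1$ and $n\ge C(b+k)$,*

$$c\,\frac{nb^2}{b+k}\;\le\;\log P(n,M,\delta)\;\le\;C\,\frac{nb^2}{b+k}.$$

The two inequalities follow from the stronger Theorems 2.2 and 2.4.

For the upper bound we consider a layered network. Each layer drives the next according to (2.1) and (A), and all parameters may differ between layers. A recurrent network gives such a chain when it is unrolled in time. We write $\log^*k$ for the number of logarithms needed to reduce $k$ to at most 1.

**Theorem 2.2** *Consider a chain with layers $0,\dots,D$ of $n$ neurons each, where $D\ge\log^*k$. Suppose that there are $P$ sequences of patterns $x^0(u),\dots,x^D(u)$, $u=1,\dots,P$, in which each pattern leads to the next with error rate $\delta$. If the final patterns $x^D(u)$ are distinct, then $\log P\le Cnb^2/(b+k)$, where $C$ depends only on $q$.*

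The idea is that a very reliable neuron with unreliable inputs must be predictable from a small random sample of these inputs. A fraction of order $b/k$ suffices, and each sampled neuron supplies at most $b$ bits. We first make the prediction precise. Put $g=\lceil1/q\rceil$ and $\alpha=1/(8g^2)$. For $k\ge2g$ put $L=g\lfloor k/(2g)\rfloor$, so that $k/4\le L\le k/2$.

**Lemma 2.3** *Let $k\ge 2g$, and let $(x,x')$ be a random pair of patterns such that $x$ always leads to $x'$ with error rate $\delta$. For each integer $1\le s\le L$ there are auxiliary random data $\omega$ independent of $(x,x')$, a set $S$ of neurons determined by $\omega$, and estimates $\hat x_i$ determined by $\omega$ and $x_S=(x_j)_{j\in S}$, such that:*

*(i) The law of $S$ is a mixture of laws under which the neurons are included independently, with a common probability of at most $s/L$.*

*(ii) $\frac1n\sum_i\Pr[\hat x_i\ne x_i']\le3Me^{-4\alpha s}$.*

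**Proof:** Give each presynaptic neuron an independent uniform colour from $\{1,\dots,L\}$. Draw further independent uniform colours $J_1,\dots,J_s$, and let $S$ consist of the neurons that have one of these colours. Conditioning on $J_1,\dots,J_s$ gives (i).

Condition on $(x,x')$ and fix $i$ and $t$. By (A), the law of $Z_{ij}(t)$ is a mixture of the point mass at 0, with weight $1/g$, and another law $\mu_j$ that depends on $x$ only through $x_j$. Using auxiliary random numbers, draw independent variables $W_j\sim\mu_j$ and an independent copy $\eta$ of $\eta_i(t)$. All colours and auxiliary random numbers together form $\omega$.

Let $A_r$ be the sum of the $W_j$ over the neurons of colour $r$. Let $\Gamma$ be any fixed set of $L-L/g$ colours. Each neuron has its colour outside $\Gamma$ with probability $1/g$, independently of the others. Hence

$$V^\Gamma:=\eta+\sum_{r\in\Gamma}A_r\quad\text{has the same law as }V_i(t). \tag{2.2}$$

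Let $Q$ be the quantile function of the empirical distribution of $A_1,\dots,A_L$. Let $\hat Q$ be that of the sample $A_{J_1},\dots,A_{J_s}$. With $\beta=1/(2g)$, form the trimmed estimate

$$\hat V_i(t)=\eta+L\int_\beta^{1-\beta}\hat Q(v)\,dv .$$

It depends only on $\omega$ and $x_S$.

By the Dvoretzky–Kiefer–Wolfowitz inequality [Massart, 1990], the empirical distribution function of $s$ independent samples is uniformly within $\beta$ of the true one, except with probability at most $2e^{-2s\beta^2}=2e^{-4\alpha s}$. We apply this conditionally on the $A_r$. Outside the exceptional event, $Q(v-\beta)\le\hat Q(v)\le Q(v+\beta)$ for $\beta<v<1-\beta$. The integrals $L\int_0^{1-2\beta}Q$ and $L\int_{2\beta}^1Q$ are the sums of the $L-L/g$ smallest and of the $L-L/g$ largest $A_r$. Therefore

$$\min_\Gamma V^\Gamma\le\hat V_i(t)\le\max_\Gamma V^\Gamma .$$

There are at most $2^L$ sets $\Gamma$. By (2.2), every half-line $I$ satisfies

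$$\Pr[\hat V_i(t)\in I]\le2^L\Pr[V_i(t)\in I]+2e^{-4\alpha s}. \tag{2.3}$$

Let $\hat x_i$ be the first $t$ with $\hat V_i(t)\ge\theta_i$, or $\infty$ if there is none. Let $\delta_i$ be the probability that the true firing time of neuron $i$ differs from $x_i'$. For $t<x_i'$ the event $V_i(t)\ge\theta_i$ forces such an error, and for $t=x_i'$ so does the event $V_i(t)<\theta_i$. Applying (2.3) to these at most $M$ events gives

$$\Pr[\hat x_i\ne x_i']\le M\left(2^L\delta_i+2e^{-4\alpha s}\right).$$

Average over $i$ and over $(x,x')$. Since $2^L\delta\le2^{-L}\le2^{-s}\le e^{-4\alpha s}$, we obtain (ii). ∎

**Proof of Theorem 2.2:** We follow the entropy of a random subset of coordinates through the layers. This quantity is familiar from the analysis of codes on erasure channels [Ashikhmin et al., 2004].

Choose $u$ uniformly at random. Let $F_\ell(r)$ be the entropy $H(x^\ell_S)$, averaged over a set $S$ that contains each neuron independently with probability $r$. Then $F_\ell$ is nondecreasing, $F_\ell(r)\le rnb$, and $F_D(1)=\log P$.

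Write $\phi(s)=\lfloor e^{\alpha s/2}\rfloor$. Choose $s_0=\lceil C_1b\rceil$, where $C_1=C_1(q)\ge1$ is so large that all $s\ge s_0$ satisfy

$$3M\le e^{2\alpha s},\qquad\phi(s)\ge2s,\qquad\alpha\phi(s)/4\ge2^{\alpha s/4},\qquad\alpha s/4\ge1. \tag{2.4}$$

If $k<2g$ or $L\le s_0$, then $k=O(b)$ and the trivial bound $\log P\le nb$ suffices. So assume $s_0<L$, which implies $b\le k$.

Apply Lemma 2.3 to $(x^\ell,x^{\ell+1})$ with $s_0\le s\le L$. By (2.4), the error probabilities $e_i$ have average at most $e^{-2\alpha s}$. The binary entropy of $e_i$ is at most $2\sqrt{e_i}$, so Fano's inequality gives $H(x_i^{\ell+1}\mid x_S^\ell,\omega)\le3b\sqrt{e_i}$. For every fixed set $S'$,

$$H(x^{\ell+1}_{S'})\le H(x^\ell_S\mid\omega)+\sum_{i\in S'}H(x_i^{\ell+1}\mid x^\ell_S,\omega).$$

Average over sets $S'$ of density $s'/L\le1$. Part (i) of the lemma and the concavity of the square root yield

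$$F_{\ell+1}(s'/L)\le F_\ell(s/L)+\frac{3nb}{L}\,s'e^{-\alpha s}. \tag{2.5}$$

Define $s_{\ell+1}=\min\{L,\phi(s_\ell)\}$, and let $m$ be the first index with $s_m=L$. By (2.4), the numbers $\alpha s_\ell/4$ grow at least like a tower of twos until the cap is reached. Thus $m\le\log^*k\le D$.

Keep only the last $m+1$ layers and number them $0,\dots,m$. Use (2.5) with $s=s_\ell$ and $s'=s_{\ell+1}$. For $\ell<m$,

$$s_{\ell+1}e^{-\alpha s_\ell}\le e^{-\alpha s_\ell/2}\le\frac1{2s_\ell}\le2^{-\ell-1}.$$

Summing over $\ell$ gives

$$\log P=F_m(1)\le F_0(s_0/L)+\frac{3nb}{L}\le\frac{(s_0+3)nb}{L}=O\!\left(\frac{nb^2}{k}\right).$$

Since $b\le k$, this is the claimed bound. ∎

We turn to the construction. It works for any prescribed type of excitatory synapse whose response has bounded size and duration. Let $\varepsilon:\mathbb Z\to[0,1]$ be a random function that vanishes outside $\{1,\dots,R\}$. Assume that it vanishes identically with probability at least $q$, and that its mean $\bar\varepsilon$ is not identically zero.

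A spike that arrives at a synapse at time $t_0$ adds an independent copy of $\varepsilon(t-t_0)$ to the potential. We say that this PSP *begins* at $t_0$. The membrane noise is independent of the PSPs, centred and Gaussian, with a fixed variance. We call networks with these synapses and constant thresholds *excitatory networks*. In statements about them, constants may depend on the law of $\varepsilon$ and on the variance.

Times are measured from the start of the respective wave, so delays may be negative in our notation. The physical delays are obtained by adding the period of the waves, which we take to be $4M$.

**Theorem 2.4** *There are $c,C,\gamma>0$ such that the following holds for $M\ge R$ and $n\ge C(b+k)$. There is an excitatory network that satisfies (A), consists of at most $n$ neurons in pools of size $N=O(b+k)$, and has at least $2^{cnb^2/(b+k)}$ patterns $x$ with the following property. If a wave agrees with $x$ except at up to $\gamma N$ arbitrary neurons in each pool, then each neuron $i$ has firing time $x_i$ in the next wave with probability at least $1-\delta$.*

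**Proof:** We first show how multiple synapses let one neuron carry out a vote. Then we connect such neurons.

*Voting.* Let $h=\max_t\bar\varepsilon(t)$, and let $t^*$ be the first time at which this maximum is attained. Put

$$h'=\max\Big\{\tfrac{11}{12}h,\ \max_{t<t^*}\bar\varepsilon(t)\Big\}<h,\qquad\gamma=\frac{h-h'}6 .$$

Assume for now that $M\ge2^{20}R$. Let $d\ge1$ be the largest integer for which $K=2^{d+3}$ satisfies $R(2K)^4\le M$. Then $d=\Theta(b)$. A neuron of *type* $r\in\{0,1,2,3\}$ represents a symbol $\sigma\in\{0,\dots,K-1\}$ by firing at time

$$\tau_r(\sigma)=t^*+R\sigma(2K)^r\le M.$$

Consider a neuron of type $r'$ with $N'$ inputs, divided equally between two types other than $r'$. For each input $j$ we may prescribe any relation "$\sigma$ votes for $\sigma'$" on the symbols. If $j$ has type $r$, we install one synapse for every related pair $(\sigma,\sigma')$, with delay $\tau_{r'}(\sigma')-\tau_r(\sigma)-t^*$. The threshold is $N'(h+h')/2$. We claim that, for some constant $c_1>0$:

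**(V)** *Suppose that the symbols of all inputs vote for $\sigma^*$, and that no other symbol receives more than $11N'/12$ votes. Then the neuron fires at $\tau_{r'}(\sigma^*)$ with probability at least $1-2Me^{-c_1N'}$. This remains true if the firing times of up to $\gamma N'$ inputs are changed arbitrarily.*

If input $j$ represents $\sigma_j$, the PSP of its synapse $(\sigma,\sigma')$ begins at

$$R\left[(\sigma_j-\sigma)(2K)^r+\sigma'(2K)^{r'}\right]. \tag{2.6}$$

An integer has at most one expansion in base $2K$ with digits of absolute value less than $K$. This has three consequences.

- The delays of one connection differ by nonzero multiples of $R$. Its PSPs therefore never overlap, so $0\le Z_{ij}(t)\le1$ and (A) holds.
- The number of PSPs that begin at $R\sigma'(2K)^{r'}$ equals the number of votes for $\sigma'$.
- At any other multiple of $R$, the PSPs that begin all come from inputs of one type. There are at most $N'/2$ of them.

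PSPs that begin at different multiples of $R$ do not overlap. Hence the mean potential is $N'h$ at time $\tau_{r'}(\sigma^*)$ and at most $N'h'$ at every earlier time. Both values are at distance $3\gamma N'$ from the threshold.

The changed inputs move the mean by at most $\gamma N'$. By Hoeffding's inequality, the synaptic input deviates from its mean by $\gamma N'$ or more in the harmful direction with probability at most $e^{-2\gamma^2N'}$. The Gaussian noise does so with probability $e^{-\Omega(N'^2)}$. A union bound over $t$ proves (V).

*The network.* Choose an even $N=\Theta(b+k)$ with $N\ge13d$ and $2Me^{-c_1N}\le\delta$. There are vectors $a_1,\dots,a_N\in\mathbb F_2^d$ such that

$$\#\{j:\ v\cdot a_j=1\}\ge N/3\qquad\text{for all }v\ne0. \tag{2.7}$$

Indeed, independent uniform vectors violate (2.7) with probability at most $2^de^{-N/18}<1$.

Identify $\mathbb F_2^d$ with a subset of the symbols. A pool of $N$ neurons *holds* a matrix $B\in\mathbb F_2^{d\times d}$ if its $j$-th neuron represents $Ba_j$ for every $j$. By (2.7) the $a_j$ span $\mathbb F_2^d$, so the firing pattern determines $B$. This is a product code [Elias, 1954] with one codeword of the component code in each spike. Storing $Ba_j$ at node $j$ and restoring a node from inner products is also the principle of the codes in [Rashmi et al., 2011].

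Connect such a pool to a second pool. From neuron $j$ to neuron $i$ use the relation

$$\sigma\text{ votes for }\sigma'\iff a_i\cdot\sigma=\sigma'\cdot a_j\qquad(\sigma,\sigma'\in\mathbb F_2^d). \tag{2.8}$$

Since $a_i\cdot Ba_j=(B^\top a_i)\cdot a_j$, every input votes for $B^\top a_i$. A symbol $B^\top a_i+v$ with $v\ne0$ loses at least $N/3$ votes by (2.7). Thus (V) applies, and the second pool is driven to hold $B^\top$.

A *module* consists of two pools that drive each other in this way. One pool uses types 0 and 1 in equal numbers, and the other uses types 2 and 3. For each of the $2^{d^2}$ matrices $B$, the pattern in which the pools hold $B$ and $B^\top$ has the required property. Taking $\lfloor n/(2N)\rfloor$ disjoint modules gives $\Omega(nb^2/(b+k))$ bits.

Finally, if $R\le M<2^{20}R$, then $b=O(1)$ and one bit per module suffices. Connect the two pools completely by single synapses of delay $-t^*$. The estimates in the proof of (V) apply to the two patterns "all neurons fire at $t^*$" and "all neurons are silent". ∎

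**Proof of Theorem 2.1:** The upper bound is Theorem 2.2 for the unrolled network. For the lower bound, use Theorem 2.4 with $R=1$ and a PSP of height 1 that fails with probability $q$. Unused neurons remain silent. ∎

Stability for one wave gives stability over time. With fresh noise in every wave, a module repeats its pattern for $T$ waves without a single error with probability at least $1-2NT\delta$.

In particular, let $\delta=n^{-a}$ for a fixed $a>1$. With high probability the whole network then runs without error for $o(n^{a-1})$ waves. At this error rate, Theorem 2.1 shows that $b=\Omega(\sqrt{\log n})$ is necessary and sufficient for $2^{\Omega(n)}$ stable patterns. Pools that merely repeat a firing time would need $b=\Omega(\log n)$.

## 3 Continuous Time, Single Synapses, and Hopfield Nets

One may suspect that the quadratic gain is caused by the discrete time steps, or by the many synapses in each connection. We show that neither is responsible. Afterwards we use the patterns of Theorem 2.4 for computation.

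In *continuous time*, patterns lie in $([0,M]\cup\{\infty\})^n$ for an integer $M$, and potentials are defined on $[-1,M+2]$. On each connection the spike is displaced by an independent jitter, uniform on $[-1,1]$. Thus the jitter sets the unit of time. We assume (A) conditionally on the displaced times, with these in place of the $x_j$.

Neuron $i$ *hits* the time $x_i<\infty$ if $V_i(t)<\theta_i$ for $t<x_i-1$ and $V_i(t)\ge\theta_i$ throughout $[x_i+1,x_i+2]$. Here $V_i$ is the potential without reset. So the neuron fires within one time unit of $x_i$, and its threshold crossing is sustained. It hits $\infty$ if its potential stays below threshold.

A pattern $x$ is $\delta$-stable if, after a wave with pattern $x$, the expected fraction of neurons $i$ that fail to hit $x_i$ is at most $\delta$. Two patterns are *distinguishable* if they differ by more than 4 in some coordinate, with the convention $|\infty-\infty|=0$.

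**Theorem 3.1** *There are constants $M_0$ and $C$ such that, for $M\ge\max\{M_0,k\}$ and $n\ge C(b+k)$, the largest number of pairwise distinguishable $\delta$-stable patterns in a continuous-time network is $2^{\Theta(nb^2/(b+k))}$. All constants depend only on $q$. The bound is attained with excitatory synapses and constant thresholds.*

**Proof:** For the upper bound, choose $x$ uniformly from $P$ such patterns. Let $y_j$ be $x_j$ plus an independent jitter. Run the construction of Lemma 2.3 with $y_S$ in place of $x_S$, at the times $t=0,1,\dots,M+2$. Given $x$, statements (2.2) and (2.3) remain true for each $i$.

Call $i$ *bad* if $|\hat x_i-x_i|>2$. Apply (2.3) at the test times before $x_i-1$ and, if $x_i$ is finite, at one integer in $[x_i+1,x_i+2]$. The expected fraction of bad neurons is then at most $3(M+3)e^{-4\alpha s}$. Choose $s=\Theta(b)$ with $s\ge b$ so that this is at most $M^{-2}$. If this is impossible because $k<2g$ or $s>L$, then $k=O(b)$ and the trivial bound $P\le(M+2)^n$ suffices.

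The estimates $\hat x_i$, the set of bad neurons, and the values $\lfloor x_i\rfloor$ at the bad neurons locate every coordinate within distance 2. They therefore determine $x$. As in Fano's inequality, this gives $H(x\mid y_S,\omega)\le4nb/M$.

The $y_j$ are independent given $x$, and each carries at most $1+\log\frac{M+2}{2}\le2b$ bits about $x$. Since $M\ge k$,

$$\log P=I(x;y_S\mid\omega)+H(x\mid y_S,\omega)\le\frac sL\,2nb+\frac{4nb}{M}=O\!\left(\frac{nb^2}{k}\right).$$

As $b\le s\le k$, this proves the upper bound.

For the lower bound, use the modules of Theorem 2.4 with $R=204$, with 80 in place of $t^*$, and with $\eta_i=0$. The PSP is a triangle of height 1 on $[0,200]$ with its peak at 100. Each synapse releases it with probability $p=1-q$. The threshold is $0.8\,pN$.

Suppose that the neurons of a pool fire at their correct times plus offsets $o_j\in[-1,1]$, whose mean is $\bar o$. Even with jitter, PSPs that belong to different times in (2.6) do not overlap. For all these times except that of the correct symbol, the mean potential is at most $\frac23pN$.

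For the correct symbol we use the linear rising phase, as in [Maass and Natschläger, 1997]. Measure $t$ from the time (2.6). For $2\le t\le98$ the mean potential is exactly

$$pN\,(t-\bar o)/100,$$

and it is nondecreasing on $[-2,2]$. If $|V_i-\mathbb EV_i|<pN/100$ at all times, neuron $i$ therefore hits its correct time shifted by $\bar o$.

The function $V_i-\mathbb EV_i$ is $(N/50)$-Lipschitz and vanishes outside an interval of length $O(M)$. Apply Hoeffding's inequality with deviation $pN/200$ on a grid of spacing $p/4$. The required uniform bound fails with probability $O(M/p)\,e^{-p^2N/20000}$, which is at most $\delta$ for a suitable $N=O(b+k)$.

Taking all $o_j=0$ proves $\delta$-stability. Patterns that belong to different matrices differ by at least $R$ in some coordinate, so they are distinguishable. ∎

The proof also shows that no clock is needed to keep a pool together. All new offsets lie within distance 1 of the same number $\bar o$. After a common shift of time, the hypothesis on the offsets therefore holds again for the next wave.

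We return to discrete time. The next theorem replaces the multiple synapses by suitably chosen single delays. Its patterns are polychronous in the sense of [Izhikevich, 2006]: neurons fire at different times, and their spikes coincide on arrival.

**Theorem 3.2** *There are $c,C>0$ such that the following holds for $M\ge R$ and $n\ge CM^3(b+k)$. Some excitatory network of at most $n$ neurons, with at most one synapse from any neuron to any other, has at least $2^{cnb^2/(b+k)}$ patterns that are $\delta$-stable.*

**Proof:** For bounded $M$ use the one-bit modules of Theorem 2.4. Otherwise put

$$K=\lfloor M/R\rfloor,\quad D=\left\lceil\frac{\ln(6K)}{21}\right\rceil,\quad m=K^3,\quad n_0=m(D+1),\quad\pi=\frac{e^{-31}}m .$$

Form a random labelled multigraph on $n_0$ vertices. For each pair $i<j$ and each integer $\lambda$ with $|\lambda|<K$, include an edge with label $\lambda$ independently with probability $\pi$.

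Given $z\in\{0,\dots,K-1\}^{n_0}$, such an edge votes for $z_j+\lambda$ at vertex $i$ and for $z_i-\lambda$ at vertex $j$. It is *satisfied* if $\lambda=z_i-z_j$, and then it votes correctly at both ends. Call $z$ *good* if

(a) every vertex lies on exactly $D$ satisfied edges;

(b) at every vertex $i$, each integer other than $z_i$ receives at most $3D/4$ votes;

(c) no two vertices are joined by more than one edge.

Fix $z$. Divide the vertices into $D+1$ classes of size $m$. Condition (a) holds if the satisfied edges form exactly one perfect matching between every two classes. Since $m!\ge(m/e)^m$,

$$\Pr[(a)]\ge(m!)^{D(D+1)/2}\,\pi^{n_0D/2}(1-\pi)^{n_0^2/2}\ge(m\pi/e)^{n_0D/2}e^{-\pi n_0^2}\ge e^{-17Dn_0}.$$

Condition on any set of satisfied edges that obeys (a). The remaining edges are independent, and (b) and (c) are intersections of decreasing events. By Harris' inequality [Harris, 1960], the probability of such an intersection is at least the product of the individual probabilities.

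Condition (b) consists of at most $3Kn_0$ events. Each concerns a sum of independent indicators with mean at most $n_0\pi\le2De^{-31}$. By the Chernoff bound, each fails with probability at most $(8e^{-31})^{3D/4}\le e^{-21D}\le1/(6K)$. The product for (b) is therefore at least $2^{-n_0}$.

In (c), a pair with a satisfied edge fails with probability at most $2K\pi$, and any other pair with probability at most $2K^2\pi^2$. Each of these probabilities is below $1/2$, and their sum is at most $n_0DK\pi+n_0^2K^2\pi^2\le n_0/2$. The product for (c) is therefore at least $e^{-n_0}$.

The expected number of good vectors is thus at least $K^{n_0}e^{-(17D+2)n_0}$. Since $17/21<5/6$, this exceeds $K^{n_0/6}$ for large $K$. Fix a graph with at least that many good vectors. By (c) it has no multiple edges.

Replace each vertex by $\rho$ neurons, which represent $z_i$ by firing at $t^*+Rz_i$. Replace each edge by complete connections in both directions, with delay $R\lambda-t^*$ from $j$ to $i$ and delay $-R\lambda-t^*$ from $i$ to $j$.

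For good $z$, exactly $D\rho$ PSPs begin at time $Rz_i$ in each copy of $i$. At most $3D\rho/4$ begin at any other multiple of $R$. The threshold and estimates of (V), with $N'=D\rho$, give an error probability of at most $2Me^{-c_1D\rho}$. Because $D=\Theta(b)$, this is at most $\delta$ for some $\rho=O((b+k)/b)$.

The resulting module has $n_0\rho=O(M^3(b+k))$ neurons and holds at least $(\log K)/(6\rho)=\Omega(b^2/(b+k))$ bits per neuron. Disjoint copies complete the proof. ∎

Finally, we show that a chain can compute on the stored bits without losing their density. A *binary Hopfield net* here consists of threshold units with arbitrary real weights and synchronous update.

**Theorem 3.3** *Let $M\ge2^{20}R$, and let $\mathcal H$ be a binary Hopfield net with $m\ge b^2$ units. Then $\mathcal H$ is emulated by an excitatory ring of $m^{O(1)}$ layers that satisfies (A) and has width*

$$O\!\left(m\,\frac{b+k}{b^2}\right).$$

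*That is, the states of $\mathcal H$ are represented by distinct patterns of the first layer. From the pattern of each state, a sequence of patterns leads once around the ring to the pattern of its successor, with error rate $\delta$ at each layer. For some $\mathcal H$, every ring that satisfies (A) and emulates $\mathcal H$ in this sense needs this order of width, whatever its length.*

**Proof:** A threshold function of $m$ bits can be realized with integer weights of $O(m\log m)$ bits [Muroga, 1971]. Its weighted sum can be evaluated one binary column at a time, with a carry of $O(\log m)$ bits. Hence an update of $\mathcal H$ is performed by a fixed program of $m^{O(1)}$ instructions

$$z_u:=f(z_v,z_w)$$

on $O(m)$ bits, where each $f$ is a Boolean function. We may assume that the program clears its workspace and has even length.

Store these bits in $O(m/b^2)$ matrices, each held by a pool as in Theorem 2.4. Successive layers alternate between types $\{0,1\}$ and $\{2,3\}$. Rule (2.8) copies a matrix to the next layer and transposes it, which only permutes the addresses of its bits. We execute one instruction in three layers, while all other matrices are copied.

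1. Copy all matrices, and fill three auxiliary pools, one for each of $z_u,z_v,z_w$. If the bit lies in row $r$ of a matrix $B$, every neuron of its auxiliary pool uses (2.8) with the $r$-th unit vector in place of $a_i$. It then represents that row.

2. Let $B$ now denote the matrix that contains $z_u$. Neuron $i$ of its successor pool is to represent $(B^\top a_i,z_u,z_v,z_w)$, which is one of $2^{d+3}=K$ symbols. It has $4N$ inputs. Those from the pool of $B$ vote according to (2.8) on the first component. Those from an auxiliary pool vote for all symbols that contain the correct value of their bit. Every wrong symbol loses at least $N/3$ of the $4N$ votes, so (V) applies.

3. Let $B'$ be $B$ after the instruction. It differs from $B$ in one known entry, by the amount $z_u+f(z_v,z_w)$. Hence the symbol of neuron $j$ determines $B'^\top a_j$. Let this neuron vote as in (2.8), as if it represented that vector. The next pool then holds $B'$.

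Every step has error rate $\delta$ by (V). The number of layers is even, so types and orientations agree when the ring is closed. The width is $O(m/b^2+3)\,N=O(m(b+k)/b^2)$.

For the lower bound, let each unit of $\mathcal H$ copy its own state. Unroll the ring to depth at least $\log^*k$ and apply Theorem 2.2 with $P=2^m$. ∎

## 4 Conclusions

For neurons that sum their inputs linearly and fire at most once per wave, with a fixed failure probability, the reservoir of stable firing patterns amounts to $\Theta(b^2/(b+k))$ bits per neuron in sufficiently large networks. Down to error rates $2^{-O(b)}$, a constant fraction of the information in a firing time can be preserved. At lower error rates, a neuron with $b$ bits of timing does the work of $\Theta(b^2)$ two-state neurons.

This identifies where a refined synfire chain can gain over the classical one. With a bounded number of possible firing times, disjoint classical chains already reach the optimal order of capacity. With finer timing the gain is quadratic, and excitatory synapses with suitable delays achieve it. Inhibition and special PSP shapes can improve at most the constant factor.

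The results are asymptotic, and our constants are too large for numerical predictions about cortex. The upper bound does not cover nonlinear dendritic integration, or neurons whose potential depends on many earlier waves. The stored patterns are structured, and we give no learning rule for them. It remains open to find the exact constant in Theorem 2.1, and to decide how far the slowdown in Theorem 3.3 can be reduced at optimal width.
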